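# Neyman Allocation Without Harm: Distribution-Free Limits of Adaptive Design for Group Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Pilot-based Neyman allocation can be far less precise than the fixed design it replaces, because a pilot can miss rare, large outcomes. We ask what adaptation can gain if, to first order, it must be no worse than the fixed design for *every* outcome distribution with finite variance. The answer depends on the number $K$ of group average treatment effects (GATEs) being estimated. For $K=1$, no design and no estimator can gain anything. For every $K\ge2$, we construct **SNA** (Safe Neyman Allocation), a two-stage procedure that captures a fixed fraction of the oracle gain for all distributions at once. Its relative remainder is at most $4/n$, where $n$ is the smallest cell size of the fixed design. Bias is necessary for any such gain. With many groups we find the exact limit: each cell can be cut to $1/e$ of its fixed-design size, and no further. Above this floor, full oracle efficiency is attainable with vanishing worst-case harm.

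## 1 Introduction

Experiments that report several group effects must divide a budget among groups and arms. Dang, Pham, and Nguyen (2026) derive the best division under target-population weights and estimate it from a pilot. Their procedure, Target-Weighted Neyman Allocation (TWNA), approaches the oracle when the pilot variances are accurate.

Their stress tests show what happens otherwise. With rare revenue spikes, TWNA has 1.80 times the error of uniform sampling. Their robust variant repairs that case, but has 2.12 times the error of uniform sampling on zero-inflated earnings. An experimenter cannot check for this danger, since the outcomes responsible may be absent from the pilot. This raises a basic question: **Can an experiment benefit from learning the variances without being worse than the fixed design for any outcome distribution?**

We answer it, allowing fully sequential designs and arbitrary estimators. Having several group effects as the target turns out to be exactly what makes a positive answer possible.

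### 1.1 Toy Example

A fixed design gives a cell 1,000 units. The cell looks quiet, so we cut it to 400. Suppose its outcome is actually $H$ with small probability $p$, and zero otherwise. The variance of the sample mean then rises by a factor of 2.5.

Not all of this loss is forced. If a spike appears, we can shrink it or collect more data. If none appears, we miss the mean by $pH$. Relative to the fixed-design variance, that event contributes about

$$
\frac{p^2H^2e^{-400p}}{pH^2/1000}\le\frac{2.5}{e}\approx0.92 .
$$

Cutting to 300 would raise this to 1.23. The threshold is $1000/e$.

This paper has three main results.

1. With two or more groups, an explicit procedure gains a fixed fraction of the oracle improvement, in finite samples and under finite variance alone (Theorem 1).
2. With one group, or with an unbiased estimator, any first-order gain entails first-order harm elsewhere (Theorem 2).
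3. With many groups, tolerating a worst-case risk ratio $\Gamma$ permits Neyman allocation down to exactly $1/(e\Gamma)$ of each fixed cell size (Theorems 2 and 3).

## 2 Related Work

*Pilot-based and adaptive allocation.* Estimating the allocation of Neyman (1934) from a pilot goes back to Sukhatme (1935). Hahn, Hirano, and Karlan (2011) establish large-pilot efficiency, and Armstrong (2022) gives efficiency bounds over adaptive designs. Finite-sample bounds typically depend on outcome ranges (Antos, Grover, and Szepesvári 2010) or kurtosis (Zhao 2023).

*Comparison with the fixed design.* Three papers are closest to ours. Cai and Rafi (2024) show that plug-in allocation can lose to balance under similar variances or high kurtosis. Lin, Ham, and Bojinov (2026) give an exact condition for a two-stage rule to beat uniform sampling with normal outcomes. Yamin (2026) retains the worst-case protection of balance with high probability, given a bound on outcomes or kurtosis.

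*Estimation and admissibility.* Subtracting a multiple of the ratio of third to second sample moments is an idea used by Lee and Valiant (2021) for sub-Gaussian estimation. We use it to offset the cost of adaptation, with an analysis in the tradition of unbiased risk estimation (Stein 1981). Our lower bounds draw on rare contamination (Bahadur and Savage 1956), the differential inequality method of Hodges and Lehmann (1951), and the van Trees argument (Gill and Levit 1995).

*Gap and positioning.* The design guarantees above restrict the tails or hold one distribution at a time. Ours compare actual mean squared errors uniformly over all finite-variance distributions, a class in which variances cannot be estimated uniformly.

## 3 Method

### 3.1 Design Criterion and Oracle Design

A *cell* $j=(a,k)$ is arm $a\in\{0,1\}$ of group $k\le K$. Its outcome law $P_j$ has mean $\mu_j$ and finite variance $\sigma_j^2$. Nothing else is assumed about $P=(P_j)$.

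A *procedure* makes at most $N$ draws, including any pilot. Each draw selects a cell, using past data and possibly randomization, and returns a fresh outcome from that cell. The procedure then estimates $\tau_k=\mu_{1k}-\mu_{0k}$. For known target weights $q_k>0$, its risk is

$$
R(P)=\sum_k q_k\,\mathbb E_P(\hat\tau_k-\tau_k)^2 .
$$

The *baseline* takes $n_k$ units per arm in group $k$, with $N=2\sum_kn_k$, and reports differences in means. Any group sizes are allowed, including equal sizes and $n_k\propto\sqrt{q_k}$. Put $\beta_k=2n_k/N$. For a cell $j$ of group $k$, write $q_j=q_k$, $n_j=n_k$, and $b_j=\beta_k/2$. The baseline and oracle risks are

$$
R_{\rm base}=\sum_j\frac{q_j\sigma_j^2}{n_j},
\qquad
R^\star=\frac1N\Big(\sum_j\sqrt{q_j}\,\sigma_j\Big)^2 .
$$

Between them lies the oracle that must keep a fraction $t$ of every baseline cell:

$$
\mathcal B_t(P)=\inf\Big\{\sum_j\frac{q_j\sigma_j^2}{\rho_j}:\ \rho_j>0,\ \ \rho_j\ge t\,b_j,\ \ \sum_j\rho_j\le1\Big\}.
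$$

Thus $\mathcal B_1=NR_{\rm base}$ and $\mathcal B_0=NR^\star$.

A procedure is **$\Gamma$-safe** if $R(P)\le\Gamma R_{\rm base}(P)$ for every $P$. A sequence of procedures is **safe** if it is $\Gamma_N$-safe with $\Gamma_N\to1$. Limits in $N$ hold $K$, $q$, and $\beta$ fixed.

To exclude superefficiency, we measure large-sample performance by the local risk

$$
\mathcal L(P)=\lim_{r\downarrow0}\,\limsup_{N\to\infty}\,\sup_{P'\in U_r(P)}NR(P'),
$$

where $U_r(P)$ contains the laws with $|dP_j'/dP_j-1|\le r$ for all $j$.

### 3.2 Two-Stage SNA

Suppose $K\ge2$, and set

$$
\omega=1-\max_k\beta_k,\qquad \delta=\omega^2/16,\qquad\gamma=\omega^2/12 .
$$

**Stage 1: pilot experiment.** Draw $m_j=\lfloor(1-\delta)n_j\rfloor-1$ units from cell $j$. Let $\bar Y_j$ be their mean, and let $A_j$ and $T_j$ be the sums of their squared and cubed deviations from it. Define

$$
x_j=\frac{q_jA_j}{(m_j-1)n_j},\qquad W_k=\sum_{l\ne k}(x_{1l}+x_{0l}).
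$$

Here $x_j$ estimates the cell's contribution to the baseline risk, and $W_k$ estimates that of all other groups.

**Stage 2: final design.** Draw $\lceil\delta N\hat\rho_j\rceil$ more units from cell $j$ of group $k$, where

$$
\hat\rho_j=\frac12\Big(b_j+\frac{x_j}{2x_j+W_k}\Big)
$$

and $0/0=0$. Call their mean $\bar Y_j'$.

### 3.3 Final GATE Estimator

Report $\hat\tau_k=\hat\mu_{1k}-\hat\mu_{0k}$, where

$$
\hat\mu_j=(1-\delta)\bar Y_j+\delta\bar Y_j'
-\frac{\gamma}{n_j}\Big(1-\frac{b_j}{2\hat\rho_j}\Big)\frac{T_j}{A_j}.
$$

The last term is a skewness correction. An influential observation misleads the allocation when it is absent from the pilot, and distorts the mean when it is present. We show that one quantity governs both effects, so reducing the second pays for the first.

### 3.4 Theoretical Guarantees

**Theorem 1 (Distribution-free gain).** *Let $K\ge2$ and $n_{\min}=\min_kn_k\ge30$. SNA uses at most $N$ units, and for every $P$,*

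$$
R\le\Big(1+\frac4{n_{\min}}\Big)R_{\rm base}-\frac{\omega^4}{130}\,\big(R_{\rm base}-R^\star\big).
$$

The bound depends on $P$ only through its variances. It holds even when most of the variance comes from events that the experiment will probably never observe.

**Theorem 2 (Limits of safe adaptation).** *Consider any sequence of $\Gamma_N$-safe procedures with $\Gamma_N\to\Gamma\in[1,\infty)$. For every $P$:*

*(i) $\mathcal L(P)\ge\mathcal B_{1/(e\Gamma)}(P)$.*

*(ii) If the estimators are unbiased under every law, then $\mathcal L(P)\ge\mathcal B_{1/\Gamma}(P)$.*

*(iii) If $K=1$ and $\Gamma=1$, then $\mathcal L(P)\ge\mathcal B_1(P)$.*

Part (ii) covers every rule that sets final-stage cell sizes from a pilot and reports final-stage differences in means. Improving the pilot variance estimator cannot make such a rule both safe and beneficial. Part (iii) and Theorem 1 give a dichotomy.

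**Corollary.** *Suppose the baseline is not the oracle allocation at $P$. A safe sequence with $\mathcal L(P)<\mathcal B_1(P)$ exists if and only if $K\ge2$. When $K\ge2$, SNA works for all such $P$ simultaneously.*

The obstruction for $K=1$ consists of rare upward spikes under treatment and rare downward spikes under control. When they are equally frequent, the experiment reduces to one binomial count, which leaves no room for shrinkage. A second group supplies an independent scale, $W_k$, against which spikes can be shrunk.

### 3.5 The Exact Frontier with Many Groups

A second two-stage procedure, *monitored SNA*, attains Theorem 2(i) as the groups become numerous. Fix $\Gamma\ge1$ and $0<\eta\le1/10$. Put $t=1/(e\Gamma)$ and $\bar n_j=(1-3\eta)n_j$.

**Stage 1: pilot experiment.** Draw three independent batches from each cell.

- The *window batch* has size $\lceil\eta^3n_j\rceil$. Let $H_j^2$ be its sum of squared deviations. Let $I_j$ be the closed interval of half-width $H_j$ around its mean.
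- The *scale batch* has size $s_j=\lceil\eta n_j\rceil$. Keep its observations in $I_j$, and let $s_j\hat w_j$ be their sum of squared deviations from their own mean (zero if there are none).
- The *main batch* has size $\lceil t\bar n_j\rceil+1$. A group is *flagged* if a main-batch observation in either arm falls outside its window.

Choose $z$ to minimize $\sum_jq_j\hat w_j/(b_jz_j)$ subject to $z_j\ge t$ and $\sum_jb_jz_j\le1$. Draw $\Theta$ uniformly from $[0,\eta^2]$. Call group $k$ *active* if the shares $\beta_l$ of the flagged groups **other than $k$** sum to at most $\Theta$.

**Stage 2: final design.** Estimate each cell mean as follows, and report the within-group differences.

- In an inactive group, extend the main batch to $\lceil\bar n_j\rceil+1$ units and average it.
- In an active flagged group, draw $\lceil n_j/\eta\rceil$ new units and average only those.
- In an active unflagged group, extend the main batch to $\lceil z_j\bar n_j\rceil+1$ units and average those in $I_j$.

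**Theorem 3 (The $1/e$ frontier).** *Suppose $\max_k\beta_k\le\eta^3$ and $n_{\min}\ge\eta^{-3}$. Monitored SNA uses at most $N$ units and is $\Gamma(1+20\eta)$-safe. For every $P$,*

$$
\mathcal L(P)\le\frac{\mathcal B_{1/(e\Gamma)}(P)}{1-3\eta}.
$$

*No sequence with the same safety guarantee improves on this by more than a factor $1+O(\eta)$ at any $P$.*

## 4 Practical Magnitude

Take the aligned scenario of Dang, Pham, and Nguyen (2026), with $q=(.07,.12,.18,.25,.38)$ and standard deviations $(.7,.9,1.2,1.7,2.3)$ in both arms. For the baseline $n_k\propto\sqrt{q_k}$, direct calculation gives $\mathcal B_1\approx49.3$ and $\mathcal B_0\approx42.9$.

The oracle cuts the quietest cells to 46% of baseline. By Theorem 2(ii), an unbiased procedure that attains the oracle here has a limiting worst-case risk ratio of at least 2.17. However, $0.46>1/e$, so $\mathcal B_{1/e}=\mathcal B_0$. When this profile is repeated over many groups, Theorem 3 approaches the entire oracle gain with a worst-case ratio tending to one.

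## 5 Discussion

Theorem 1 also covers the estimation of $K\ge2$ means under weighted squared error: give each group two artificial arms with outcomes $Y/2$ and $-Y/2$. Safe gains are therefore possible for a pair of means, although they are impossible for the difference of those means.

The threshold $K=2$ and the floor $1/e$ are sharp. The other constants are not optimized. The gain certified by Theorem 1 is small, and Theorem 3 as stated requires at least 1,000 groups. We report no simulations and do not treat confidence intervals. The exact frontier at a fixed $K\ge2$ remains open.

## 6 Conclusion

Without tail assumptions, a first-order gain from adaptive allocation for one treatment effect always comes with first-order harm for some distribution. For two or more group effects, that harm can be removed by choosing the allocation and a biased estimator together. With many groups, the only price of this protection is keeping $1/e$ of every baseline cell.

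## Appendix A: Proofs

### A.1 A One-Cell Lemma

Let $Y_1,\dots,Y_m$ be i.i.d. with mean $\mu$ and variance $\sigma^2$, where $m\ge27$. Put

$$
\nu=\frac m{m-1},\quad\kappa=\frac{m-2}{m-1},\quad
\varepsilon_i=Y_i-\bar Y,\quad A=\sum_i\varepsilon_i^2,\quad T=\sum_i\varepsilon_i^3 .
$$

For a constant $B\ge0$, let $\psi(s)=B/(B+s)$ and $g=T/(B+A)$, with $\psi(0)=1$ and $g=0$ when $A=0$. Write $A_i,T_i,g_i$ for the statistics recomputed without $Y_i$. Define

$$
\Lambda=\sum_i\varepsilon_i^2\{\psi(A_i)-\psi(A)\}\in[0,A].
$$

**Lemma 1.** *For every $\lambda>0$:*

*(a) $m\sigma^2\,\mathbb E\psi(A)\le\nu^2\,\mathbb E\{A\psi(A)+\Lambda\}$.*

*(b) $\mathbb E\{m(\bar Y-\mu)g\}\ge\kappa\,\mathbb E\Lambda-7\sigma^2$.*

*(c) $g^2\le\lambda\Lambda+(\sqrt A-\sqrt{\lambda B})^2$.*

**Proof.** Since $|g|\le\sqrt A$ and $\Lambda\le A$, the case $B=0$ follows by dominated convergence. Assume $B>0$, and write $D=B+A$ and $D_i=B+A_i$. The pathwise bounds below are trivial when $A=0$. Direct expansion gives

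$$
A_i=A-\nu\varepsilon_i^2,\qquad
T_i=T-\nu\kappa\varepsilon_i^3+\frac{3\varepsilon_iA_i}{m-1},\qquad
\Lambda=\frac{\nu B}D\sum_i\frac{\varepsilon_i^4}{D_i}.
\tag{1}
$$

*Part (a).* The variable $\nu\varepsilon_i$ is $Y_i$ minus the mean of the other observations. Given those observations, its second moment is at least $\sigma^2$. Hence

$$
\sigma^2\mathbb E\psi(A)\le\sigma^2\mathbb E\psi(A_i)\le\nu^2\mathbb E\{\varepsilon_i^2\psi(A_i)\}.
$$

Sum over $i$.

*Part (b).* Since $g_i$ is independent of $Y_i$,

$$
\mathbb E\{m(\bar Y-\mu)g\}
=\mathbb E\sum_i\varepsilon_i(g-g_i)+\mathbb E\Big\{(\bar Y-\mu)\sum_i(g-g_i)\Big\}.
\tag{2}
$$

From (1),

$$
g-g_i=\frac{\nu\varepsilon_i^2(\kappa\varepsilon_i-g)-3\varepsilon_iA_i/(m-1)}{D_i}
=\frac{\nu\varepsilon_i^2(\kappa\varepsilon_i-g_i)-3\varepsilon_iA_i/(m-1)}{D}.
\tag{3}
$$

Sum the second form, using $\sum_i\varepsilon_iA_i=-\nu T$, $|T|\le A^{3/2}$, and $|g_i|\le\sqrt A$. This gives $|\sum_i(g-g_i)|\le2\nu^2\sqrt A$. By Cauchy–Schwarz, the last term of (2) is at least $-2\nu^{3/2}\sigma^2$.

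For the other term, put $c=T/A$ and $f(y)=y/(D-\nu y^2)$. The function $f$ increases on $|y|\le\sqrt{A/\nu}$, an interval containing every $\varepsilon_i$. Substituting

$$
\kappa\varepsilon_i-g=\frac BD\kappa\varepsilon_i+\frac AD(\kappa\varepsilon_i-c)
$$

into the first form of (3) gives

$$
\sum_i\varepsilon_i(g-g_i)\ge\kappa\Lambda+\frac{\nu A}D\,J-\frac{3A}{m-1},
\qquad J=\sum_i\varepsilon_i^2(\kappa\varepsilon_i-c)f(\varepsilon_i).
$$

To bound $J$, let $M=\max_i|\varepsilon_i|$. Expand $\sum_i(\varepsilon_i-M)\{\varepsilon_i+M/(m-1)\}^2\le0$ and use $\nu M^2\le A$ to obtain $T\le\kappa MA$. By symmetry, $|c|\le\kappa M$.

Let $\tilde f$ be $f$ with its argument clipped to $[-\sqrt{A/2},\sqrt{A/2}]$. An affected residual must have modulus $M$, so it satisfies $\varepsilon_i(\kappa\varepsilon_i-c)\ge0$. Replacing $f$ by $\tilde f$ therefore cannot increase $J$.

Next, $\sum_i\varepsilon_i^2(\varepsilon_i-c)\tilde f(\varepsilon_i)\ge0$, because $\tilde f$ is nondecreasing and $\sum_i\varepsilon_i^2(\varepsilon_i-c)=0$. Since $|\tilde f|\le\sqrt2/(\kappa\sqrt A)$,

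$$
J\ge-\frac1{m-1}\sum_i\varepsilon_i^3\tilde f(\varepsilon_i)\ge-\frac{\sqrt2A}{m-2}.
$$

As $\mathbb EA=(m-1)\sigma^2$, the total remainder in (2) is at most

$$
\Big(\frac{\sqrt2m}{m-2}+3+2\nu^{3/2}\Big)\sigma^2\le7\sigma^2 .
$$

*Part (c).* Put $s_i=\nu\varepsilon_i^2/D\in[0,1)$. Since $T^2\le A\sum_i\varepsilon_i^4$,

$$
g^2-\lambda\Lambda\le\frac1D\sum_i\varepsilon_i^2\Big(As_i-\frac{\lambda Bs_i}{1-s_i}\Big).
$$

The parenthesis equals $A+\lambda B-A(1-s_i)-\lambda B/(1-s_i)$, which is at most $(\sqrt A-\sqrt{\lambda B})^2$. Finally, $A\le D$. ∎

### A.2 Theorem 1 (Distribution-Free Gain)

**Proof.** *Budget.* Put $X=\sum_jx_j$. Concavity of $x\mapsto x/(2x+W_k)$ gives

$$
\sum_a\frac{x_{ak}}{2x_{ak}+W_k}\le\frac{x_{1k}+x_{0k}}X .
$$

Thus $\sum_j\hat\rho_j\le1$. The unit withheld from each pilot cell covers rounding.

*Notation.* Multiplying outcomes by $\sqrt{q_k}$, we may take $q_k=1$. Let $v_j=\sigma_j^2/n_j=\mathbb Ex_j$ and $V=\sum_jv_j=R_{\rm base}$. Define

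$$
u_j=b_j(2x_j+W_k),\qquad
G_j(x)=\frac{(x_j-u_j)^2}{2(x_j+u_j)},\qquad G=\sum_jG_j,\qquad
\phi_j=\frac{b_j}{\hat\rho_j}.
$$

Then $\sum_ju_j=X$ and $x_j\phi_j=2x_ju_j/(x_j+u_j)$, so

$$
\sum_jx_j\phi_j=X-G(x).
\tag{4}
$$

*Risk of one cell.* Fix a cell and drop its indices. We apply Lemma 1 conditionally on the other groups' pilots, with

$$
B=(m-1)n\tilde B,\qquad\tilde B=\frac{\beta W}{2(1+\beta)},\qquad\lambda=\frac{1+\beta}{1-\beta}.
$$

With these choices $\phi=2\{\beta+\psi(A)\}/(1+\beta)$, and the skewness correction equals $\gamma'g/n$, where $\gamma'=\gamma/(1+\beta)$.

The correction in one arm is independent of the other arm's pilot. Given all pilots, the second-stage errors are centered and independent. Using $(g_{1k}-g_{0k})^2\le2g_{1k}^2+2g_{0k}^2$, we obtain $R\le\sum_jC_j$, where

$$
C_j=(1-\delta)\chi v+\delta v\,\mathbb E\phi
-\frac{2\gamma'\chi}{n^2}\mathbb E\{m(\bar Y-\mu)g\}+\frac{2\gamma'^2}{n^2}\mathbb Eg^2
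$$

and $\chi=(1-\delta)n/m$. Here $m\ge27$, $m\ge0.87n$, and $1\le\chi\le1+2/m$.

Lemma 1(a) gives

$$
v\,\mathbb E\phi\le\mathbb E(x\phi)+\frac{2v}{m-1}+\frac{2\nu^2\,\mathbb E\Lambda}{(1+\beta)mn}.
$$

We also have $x-\lambda\tilde B=(x-u)/(1-\beta)$ and $x+\lambda\tilde B\ge(x+u)/(1+\beta)$. Hence Lemma 1(c) gives

$$
\frac{g^2}{n^2}\le\frac{\lambda\Lambda}{n^2}+\frac{(x-\lambda\tilde B)^2}{x+\lambda\tilde B}
\le\frac{\lambda\Lambda}{n^2}+\frac{2(1+\beta)}{(1-\beta)^2}G_j .
$$

Substitute these two bounds and Lemma 1(b) into $C_j$. The coefficient of $2\mathbb E\Lambda/\{(1+\beta)n^2\}$ is

$$
\chi\Big(\frac{\delta\nu^2}{1-\delta}-\gamma\kappa\Big)+\frac{\gamma^2}{1-\beta}
\le\omega^2\Big(\frac{\nu^2}{15}-\frac\kappa{12}+\frac1{144}\Big)<0 .
$$

We may therefore drop $\Lambda$. The remainders sum to at most

$$
v\Big(\frac2m+\frac{2\delta}{m-1}+\frac{14\gamma\chi}n\Big)\le\frac{4v}n .
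$$

Consequently,

$$
C_j\le(1-\delta)v_j+\delta\,\mathbb E(x_j\phi_j)+\frac{4\gamma^2}{\omega^2}\mathbb EG_j+\frac{4v_j}{n_j}.
$$

Each $G_j$ is a quadratic-over-linear function of $x$, and so is convex. Summing and applying (4) and Jensen's inequality,

$$
R\le\Big(1+\frac4{n_{\min}}\Big)V-\frac{5\omega^2}{144}\,G(v).
\tag{5}
$$

*Comparison with the oracle.* The case $V=0$ is trivial, so normalize $V=1$ and evaluate $u$ and $G$ at $v$. Square roots of vectors are taken coordinatewise. Since $R^\star=\langle\sqrt b,\sqrt v\rangle^2$,

$$
V-R^\star\le\|\sqrt v-\sqrt b\|^2,
\qquad\text{while}\qquad
\|\sqrt v-\sqrt u\|^2\le2G .
$$

With $d_k=v_{1k}-v_{0k}$, the two values of $u_j$ in group $k$ are $\beta_k(1\pm d_k)/2$. The two values of $v_j-u_j$ therefore differ by $(1-\beta_k)d_k$. Since $\sum_a(v_{ak}+u_{ak})\le1+\beta_k$, Cauchy–Schwarz gives

$$
\omega^2d_k^2\le2(1+\beta_k)(G_{1k}+G_{0k}).
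$$

Writing $\bar\beta=1-\omega$ and using $|\sqrt{1\pm d}-1|\le|d|$,

$$
\|\sqrt u-\sqrt b\|^2\le\sum_k\beta_kd_k^2\le\frac{2G\bar\beta(1+\bar\beta)}{\omega^2}\le\frac{2G(\bar\beta+1/2)^2}{\omega^2}.
$$

The triangle inequality yields $V-R^\star\le9G/(2\omega^2)$. Insert this into (5), and note that $(5/144)(2/9)>1/130$. ∎

### A.3 Theorem 2 (Limits of Safe Adaptation)

Let $N_j$ be the number of draws from cell $j$. We first reduce the theorem to bounds on these counts.

**Lemma 2.** *If $\liminf_N\inf_P\mathbb E_PN_j/n_j\ge t>0$ for every $j$, then $\mathcal L(P)\ge\mathcal B_t(P)$ for every $P$.*

**Proof.** Fix $P$ and $0<r<1$. For each cell with $\sigma_j>0$, take a bounded $f_j$ with mean zero and variance one under $P_j$, and put $c_j=\mathbb E\{f_j(Y)Y\}$. Standardized truncations of $Y$ make $c_j$ arbitrarily close to $\sigma_j$.

Tilt $P_j$ by the density $1+\theta_jf_j$. Give the $\theta_j$ independent, smooth, compactly supported priors under which $|\theta_jf_j|\le r$. Choose them with Fisher information at most some $I<\infty$.

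Let $S_j$ be the derivative in $\theta_j$ of the logarithm of prior times likelihood. Integration by parts gives $\mathbb E\{(\hat\tau_k-\tau_k)S_j\}=\pm c_j$ for the cells of group $k$. The likelihood part of $S_j$ is a sum of martingale differences that vanish unless cell $j$ is drawn. So the $S_j$ are orthogonal, and $\mathbb ES_j^2\le I+\bar N_j/(1-r)$, where $\bar N_j$ is the prior-averaged expected count. By Bessel's inequality,

$$
\sup_{P'\in U_r(P)}R(P')\ge\sum_j\frac{q_jc_j^2}{I+\bar N_j/(1-r)}.
$$

Every limit point of $(\bar N_j/N)_j$ is feasible for $\mathcal B_t$. Multiply by $N$ and let $N\to\infty$, then $c_j\to\sigma_j$, then $r\to0$. ∎

**Proof of (i).** Fix a $\Gamma$-safe procedure, a law $P$, and a cell $j$ of group $k$. Put $x=\mathbb E_PN_j$. Independently replace each outcome in that cell by the value $H$ with probability $p$.

On the event that no replacement occurs, the law of the experiment has density $(1-p)^{N_j}$ relative to its law under $P$. The new effect is $\pm pH+O(1)$. Divide the safety inequality by $q_kH^2$ and let $H\to\infty$. Fatou's lemma and Jensen's inequality give

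$$
p^2(1-p)^x\le p^2\,\mathbb E_P(1-p)^{N_j}\le\Gamma p(1-p)/n_j .
$$

Letting $p\to1$ rules out $x=0$. Taking $p=1/(x+1)$ gives

$$
\frac\Gamma{n_j}\ge\frac1x\Big(1+\frac1x\Big)^{-x}\ge\frac1{ex}.
$$

Thus $\mathbb E_PN_j\ge n_j/(e\Gamma)$ for every $P$. Apply this with $\Gamma_N$ and use Lemma 2.

**Proof of (ii).** In the same construction, let $E$ be the event that a replacement occurs. Its probability $\pi$ is at most $px$. Unbiasedness gives

$$
\mathbb E\{(\hat\tau_k-\tau_k)\mathbf 1_E\}=-\mathbb E\{(\hat\tau_k-\tau_k)\mathbf 1_{E^c}\}=\pm pH(1-\pi)+O(1).
$$

Apply Cauchy–Schwarz and let $H\to\infty$ to get $p^2(1-\pi)^2\le px\cdot\Gamma p/n_j$. Letting $p\to0$ gives $x\ge n_j/\Gamma$, and Lemma 2 applies.

**Proof of (iii).** Write $N=2n$ and $\Gamma_N=1+\epsilon$, where we may assume $\epsilon\ge0$. By adding ignored draws, assume that exactly $N$ are made. Fix $P$ and write $\mathbb E_PN_1=n(1+u)$. By Lemma 2, it suffices to show that $u\to0$ uniformly in $P$.

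*Reduction to binary outcomes.* Replace treated outcomes by $H$ with probability $p_1$, and control outcomes by $-H$ with probability $p_0$. A *record* $h=(a_i,\xi_i)_{i\le N}$ lists the arms drawn and the replacement indicators. Its probability is $w_H(h)L_p(h)$, where

$$
L_p(h)=\prod_ip_{a_i}^{\xi_i}(1-p_{a_i})^{1-\xi_i}
$$

and $w_H(h)$ is the probability of choosing those arms when the indicators are prescribed. Let $d_H(h)$ be the conditional mean of $n\hat\tau/H$ given $h$. Neither $w_H$ nor $d_H$ depends on $p$.

There are finitely many records. Along a sequence $H\to\infty$, we may therefore assume that $w_H\to w$, and that $d_H\to d$ wherever $w>0$. These limits are finite by safety at $p_1=p_0=1/2$. Set $d=0$ where $w=0$. With $\theta=n(p_1+p_0)$, conditional Jensen's inequality gives, for all $p$,

$$
\sum_hw(h)L_p(h)\{d(h)-\theta\}^2\le(1+\epsilon)\,n\sum_ap_a(1-p_a).
\tag{6}
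$$

Two identities hold for every $H$, and hence in the limit. First, for each indicator sequence, the weights sum to one over arm sequences. Second, if $\Omega_a$ is the set of records with exactly one replacement, located in arm $a$, then $\sum_{\Omega_a}w=\mathbb E_PN_a$. This is because the arm at the first replacement is chosen from uncontaminated data.

*Imbalance forces shrinkage.* In (6), set $p_{1-a}=0$, divide by $p_a$, and let $p_a\to0$. This gives $\sum_{\Omega_a}wd^2\le(1+\epsilon)n$. By Cauchy–Schwarz,

$$
\frac1N\sum_{\Omega_0\cup\Omega_1}wd
\le\sqrt{1+\epsilon}\;\frac{\sqrt{1+u}+\sqrt{1-u}}2
\le1+\frac\epsilon2-\frac{u^2}8 .
\tag{7}
$$

Now take $p_1=p_0=\theta/N$. Under $wL_p$, the count $S=\sum_i\xi_i$ is binomial with mean $\theta$. Put $Z=S-d$ and $\zeta=(u^2/8-\epsilon/2)_+$. The left side of (7) is $\mathbb E(d\mid S=1)$, so

$$
\mathbb EZ^2\ge\zeta^2\Pr(S=1)\ge\zeta^2\theta/e\qquad(0<\theta\le1).
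\tag{8}
$$

*Shrinkage is impossible.* Let $y(\theta)=\mathbb EZ$. This is a polynomial, and (6) at $p=0$ gives $y(0)=0$. Differentiating the likelihood shows that $\operatorname{Cov}(Z,S)=\operatorname{Var}(S)\,y'$. Expanding (6) and using $\operatorname{Var}(S)\le\theta$,

$$
2y'\ge\frac{\mathbb EZ^2}\theta-\epsilon\ge\frac{y^2}\theta-\epsilon\qquad(0<\theta<N).
\tag{9}
$$

By (8) and (9), $y(1)\ge\zeta^2/(2e)-\epsilon/2$.

Suppose $|u|$ stays bounded away from zero along some sequence of budgets and laws. Then $y(1)\ge c$ eventually, for a constant $c>0$. Fix $L$ with $\log L>4/c$. Eventually $L<N$ and $\epsilon L\le c^2/2$. On $[1,L]$, inequality (9) then keeps $y\ge c$ and gives $y'\ge y^2/(4\theta)$. Hence

$$
\frac1c\ge\frac1{y(1)}-\frac1{y(L)}\ge\frac{\log L}4,
$$

a contradiction. ∎

### A.4 Theorem 3 (The $1/e$ Frontier)

**Proof.** *Budget.* Let $\Phi$ be the total share of flagged groups. If $\Phi\le\Theta$, all groups are active. Otherwise every unflagged group is inactive. In either case the extended main batches use at most $(1-3\eta)N$ units, apart from rounding.

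If any group is active, then $\Phi\le\eta^2+\eta^3$. The new draws in flagged groups therefore use at most $(\eta+\eta^2)N$ units. The window and scale batches use $(\eta+\eta^3)N$. Rounding and the added unit cost at most $5\le5\eta^3n_j$ per cell. The total is at most $(1-\eta+\eta^2+6\eta^3)N\le N$.

*The windows.* Let $\mathcal F$ be generated by all window and scale batches, and condition on it. Define

$$
p_j=P_j(I_j^c),\qquad w_j=(1-p_j)\operatorname{Var}(Y\mid Y\in I_j),\qquad
d_j=\mathbb E(Y\mid Y\in I_j)-\mu_j .
$$

If $p_j=1$, put $w_j=0$; that group is always flagged. Otherwise, the variance decomposition over $I_j$ and its complement gives

$$
d_j^2\le o_j(\sigma_j^2-w_j),\qquad o_j=p_j/(1-p_j).
\tag{10}
$$

*Risk of an active group.* Let $m\ge2$ be the initial main-batch size in group $k$, and put $o=o_{1k}+o_{0k}$. The group is unflagged with probability

$$
\pi_k=\prod_a(1-p_{ak})^m\le(1+o)^{-m}.
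$$

Given this event and their number, the retained observations in each cell are i.i.d. from its law conditioned on the window. The arms remain independent.

By (10) and Cauchy–Schwarz, the squared bias is at most $o\sum_a(\sigma_{ak}^2-w_{ak})$. Moreover,

$$
\pi_ko\le\sup_{s\ge0}\frac s{(1+s)^m}\le\frac1{e(m-1)}\le\frac\Gamma{\bar n_j}.
$$

If the extended batch has size $\ell$, the number retained is $m+\mathrm{Bin}(\ell-m,1-p_j)$. This stochastically dominates $1+\mathrm{Bin}(\ell-1,1-p_j)$, so its expected reciprocal is at most $1/\{\ell(1-p_j)\}$. Since $\pi_k\le(1-p_j)^2$, the cell's variance contribution is at most $w_j/\ell$.

Adding the flagged case, the weighted risk of group $k$ when active is at most

$$
Q_k=\sum_{j\in k}\frac{q_j}{\bar n_j}\Big\{\frac{w_j}{z_j}+\Gamma(\sigma_j^2-w_j)+(1-\pi_k)\eta\sigma_j^2\Big\},
\tag{11}
$$

where the sum runs over its two cells. When inactive, its risk is at most $\bar V_k=\sum_{j\in k}q_j\sigma_j^2/\bar n_j$. Note that $Q_k\le3\Gamma\bar V_k$. Put $\bar V=\sum_k\bar V_k=R_{\rm base}/(1-3\eta)$.

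*Combining the groups.* Given $\mathcal F$, whether a group is active is independent of its own remaining observations. Let $\alpha_k$ be the conditional probability that it is active, and let $\alpha=\Pr(\Phi\le\Theta\mid\mathcal F)$. Since $\Theta$ is uniform, $0\le\alpha_k-\alpha\le\beta_k/\eta^2\le\eta$. The conditional risk is thus at most

$$
\sum_k\{\alpha_kQ_k+(1-\alpha_k)\bar V_k\}\le\alpha\sum_kQ_k+(1-\alpha)\bar V+3\Gamma\eta\bar V .
\tag{12}
$$

Because $z\equiv1$ is feasible, $\sum_j(q_j\hat w_j/\bar n_j)(1/z_j-1)\le0$. Also $|1/z_j-1|\le e\Gamma$. It follows from (11) that

$$
\sum_kQ_k\le(\Gamma+\eta)\bar V+e\Gamma\sum_j\frac{q_j}{\bar n_j}|\hat w_j-w_j| .
\tag{13}
$$

*Accuracy of the scale batch.* Condition on $I_j$. The sum of squares of the retained scale observations about $\mu_j+d_j$ has mean $s_jw_j$ and variance at most $4H_j^2s_jw_j$. Recentering at their sample mean subtracts a nonnegative term with mean at most $\operatorname{Var}(Y\mid Y\in I_j)\le H_j^2$. Since $\mathbb EH_j^2\le\eta^2s_j\sigma_j^2$ and $w_j\le\sigma_j^2$,

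$$
\mathbb E|\hat w_j-w_j|\le(2\eta+\eta^2)\sigma_j^2 .
$$

Together with (12) and (13), this gives

$$
R\le\Gamma(1+10\eta)\bar V\le\Gamma(1+20\eta)R_{\rm base}.
$$

*Local risk.* Fix $P$ and $r<1$, and take any sequence $P_N\in U_r(P)$. Pass to a subsequence on which the variances converge to limits $\tilde\sigma_j^2\in[(1-r)\sigma_j^2,(1+r)\sigma_j^2]$. A cell with $\sigma_j=0$ is constant and causes no flag or error.

In the other cells, $P_{N,j}\le2P_j$. Squared outcomes are therefore uniformly integrable, and the weak law holds along the sequence. The window centers are bounded in probability, and $H_j^2/n_j\to\eta^3\tilde\sigma_j^2>0$ in probability. Finite variance gives $x^2P_j(|Y|>x)\to0$, so $n_jp_j\to0$ in probability.

Consequently $w_j,\hat w_j\to\tilde\sigma_j^2$ and $\pi_k,\alpha_k\to1$ in probability. By (11) and the left side of (12), $N$ times the conditional risk is at most

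$$
\frac1{1-3\eta}\sum_j\frac{q_j\hat w_j}{b_jz_j}+o_p(1)\le\frac{1+r}{1-3\eta}\,\mathcal B_t(P)+o_p(1).
$$

It is also at most $3\Gamma N\bar V=O(1)$, so we may take expectations. Letting $r\to0$ proves the stated bound.

*Optimality.* Put $t'=t/(1+20\eta)$. By Theorem 2(i), any sequence with the same safety guarantee has $\mathcal L\ge\mathcal B_{t'}$. Mix an allocation feasible for $t'$ with $b$, giving $b$ the weight $(t-t')/(1-t')$. The result is feasible for $t$, so

$$
\mathcal B_t\le\frac{1-t'}{1-t}\,\mathcal B_{t'}\le(1+20\eta)\,\mathcal B_{t'} .
$$

The upper and lower bounds thus differ by a factor $1+O(\eta)$. ∎

## References

Antos, A.; Grover, V.; and Szepesvári, C. 2010. Active learning in heteroscedastic noise. *Theoretical Computer Science* 411.

Armstrong, T. B. 2022. Asymptotic efficiency bounds for a class of experimental designs. Preprint.

Bahadur, R. R.; and Savage, L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27.

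Cai, Y.; and Rafi, A. 2024. On the performance of the Neyman allocation with small pilots. arXiv:2206.04643.

Dang, H.; Pham, L.; and Nguyen, M. 2026. Target-weighted Neyman allocation: Experimental design for heterogeneous treatment effects under population shift. arXiv:2608.06512.

Gill, R. D.; and Levit, B. Y. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hahn, J.; Hirano, K.; and Karlan, D. 2011. Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics* 29.

Hodges, J. L.; and Lehmann, E. L. 1951. Some applications of the Cramér–Rao inequality. *Proceedings of the Second Berkeley Symposium*.

Lee, J. C. H.; and Valiant, P. 2021. Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS*. arXiv:2011.08384.

Lin, Y.-S. W.; Ham, D. W.; and Bojinov, I. 2026. Benefits and costs of adaptive sampling. arXiv:2604.24652.

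Neyman, J. 1934. On the two different aspects of the representative method. *Journal of the Royal Statistical Society* 97.

Stein, C. 1981. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

Sukhatme, P. V. 1935. Contribution to the theory of the representative method. *Supplement to the Journal of the Royal Statistical Society* 2.

Yamin, J. C. 2026. When and how to pilot: Design rules for two-wave experiments. arXiv:2607.16982.

Zhao, J. 2023. Adaptive Neyman allocation. arXiv:2309.08808.
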